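# Minimax Sampling Risk with Data-Dependent Oracles: Frozen Noise Costs a Logarithm of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-dependent oracle reveals gradients through a random seed, such as a training set, that is drawn once and reused at every query. Scaman, Even, Le Bars and Massoulié bound its minimax excess risk from below by a pointwise gradient estimation error, and from above by a uniform error that may be infinite. We ask which of the two matters at positive temperature, where the goal is to sample from the Gibbs distribution of a smooth and strongly convex population risk. We show that the pointwise error suffices, at a price that is logarithmic in the dimension $d$ and cannot be avoided. For every $q\ge2$, among oracles whose normalized squared pointwise error in $L^q$ is at most $\epsilon$, the worst minimax Le Cam distance to the target is of order $\min\{1,\epsilon+\epsilon^{q/2}\log 2d\}$. This holds uniformly over condition numbers $\kappa\ge2$ and requires no warm start. The logarithm disappears for deterministic oracles, and for i.i.d. oracles after a burn-in that grows like $\log\log d$.

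## 1 INTRODUCTION

A learner who minimizes a population risk $\mathcal L(x)=\mathbb E_{\xi\sim\mathcal D}[\ell(x,\xi)]$ usually computes all its gradients from the same data. Scaman et al. (2024) model this by a *data-dependent oracle*, whose randomness is frozen before the first query. For a $\mu$-strongly convex risk, they place the minimax excess risk between $\sigma_{\mathcal G,2}^2/2\mu$ and $\sigma_{2,\mathcal G}^2/2\mu$. Here $\sigma_{\mathcal G,2}$ is the error of the best estimator on a gradient chosen in advance, and $\sigma_{2,\mathcal G}$ is the corresponding error when the gradient is chosen after the data are seen. The two coincide for deterministic oracles. Under a mere variance assumption, the first is finite and the second is not.

The same oracle can be used to learn the Gibbs distribution $\pi_\beta\propto e^{-\beta\mathcal L}$, which concentrates on the minimizer as $\beta\to\infty$. A sampler injects noise of its own, and this noise may keep its iterates from adapting to the errors of the oracle. *Is the pointwise error then enough to control sampling, and at what price?*

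Existing analyses of Langevin algorithms give partial answers. Errors do not accumulate if they are controlled at the iterates themselves (Dalalyan and Karagulyan, 2019), or if their square has an exponential moment under the target (Yang and Wibisono, 2022). A pointwise variance bound implies neither condition. With mean square errors, the known guarantees require a warm start (Lee et al., 2022) or grow with the running time, as in the change-of-measure argument of Dalalyan (2017) and Chen et al. (2023). They leave open whether this growth belongs to the algorithm or to the problem. Lower bounds for sampling usually count queries, either exact (Chewi et al., 2023) or with fresh noise (Chatterji et al., 2022; Ou and Wang, 2026). They do not apply here, since queries are free.

**Contributions.**

- We prove an **upper bound for every data-dependent oracle** in terms of pointwise estimation errors alone. It depends neither on the condition number nor on the location of the minimizer. Its main tool is a contraction inequality for Le Cam's distance between two different Markov chains.
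- We prove a **matching lower bound for all algorithms**. Under a variance assumption, the worst-case price of frozen randomness is a factor $\Theta(\log d)$. With $q$ moments, the logarithm moves to the term $\epsilon^{q/2}\log d$, and this is sharp too.
- We **remove the logarithm** for deterministic oracles and, after a short burn-in, for i.i.d. oracles. This gives the minimax rate for supervised learning with finite gradient variance.

**Outline of the paper.** Section 2 defines the minimax sampling risk. Section 3 states the general bounds, and Section 4 applies them to learning scenarios. The proofs are in the appendices.

**Notations.** Norms are Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive universal constants that may change from line to line. A subscript, as in $c_q$ or $\Theta_q$, allows dependence on $q$. For a function $f$, we write $\pi_f$ for the distribution with density proportional to $e^{-f}$.

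## 2 PROBLEM SETUP

### 2.1 Statistical learning and data-dependent oracles

We use the model of Scaman et al. (2024). Fix a distribution $\mathcal D$ on a space $\Xi$, a class $\mathcal G$ of functions $\Xi\to\mathbb R^d$, and constants $0<\mu\le L$. Put $\kappa=L/\mu$ and $\mathsf E_{\mathcal D}(g)=\mathbb E_{\xi\sim\mathcal D}[g(\xi)]$. An *instance* is a loss $\ell$ with two properties:

- its risk $\mathcal L$ is $\mu$-strongly convex and $L$-smooth;
- for every $x$, the map $\nabla\ell_x:\xi\mapsto\nabla_x\ell(x,\xi)$ lies in $\mathcal G$ and has mean $\nabla\mathcal L(x)$.

Individual losses need not be convex.

A *data-dependent oracle* is a measurable map $\mathsf O(g,z)$ together with a distribution for the seed $z$. The seed is drawn once. An *algorithm* chooses points $x$ adaptively, using independent randomness of its own, and observes $\mathsf O(\nabla\ell_x,z)$ at each of them. It stops after finitely many queries and returns a point. Its rules must be measurable and are otherwise unrestricted.

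**Assumption 1 (Translation invariance).** For $g\in\mathcal G$ and $y\in\mathbb R^d$, the function $g+y$ lies in $\mathcal G$, and $\mathsf O(g+y,z)$ is a fixed measurable function of $\mathsf O(g,z)$ and $y$.

### 2.2 Minimax sampling risk

Le Cam's distance between distributions with densities $p_1,p_2$ is
$$d_{\rm LC}=\frac12\int\frac{(p_1-p_2)^2}{p_1+p_2}\in[0,1].$$
It is equivalent, up to constants, to the squared Hellinger distance.

**Definition 1.** Let $\hat\pi_z$ be the law of the algorithm's output given the seed $z$. The *minimax sampling risk* at inverse temperature $\beta>0$ is
$$\mathsf R_\beta(\mathcal G,\mathsf O)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E_z\big[d_{\rm LC}(\hat\pi_z,\pi_\beta)\big].$$

We condition on the seed because repeated runs on the same data produce independent draws from $\hat\pi_z$. This is the distribution that has been learned.

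### 2.3 Minimax estimation errors

For $q\ge2$, let
$$\sigma_{\mathcal G,q}=\inf_\varphi\sup_{g\in\mathcal G}\Big(\mathbb E_z\|\varphi(\mathsf O(g,z))-\mathsf E_{\mathcal D}(g)\|^q\Big)^{1/q},\qquad \epsilon_q=\frac{\beta\,\sigma_{\mathcal G,q}^2}{\mu},$$
where $\varphi$ ranges over measurable estimators. The case $q=2$ is the minimax estimation error of Scaman et al. We also use the truncated error
$$\bar\epsilon=\inf_\varphi\sup_{g\in\mathcal G}\ \mathbb E_z\min\Big\{1,\frac\beta\mu\|\varphi(\mathsf O(g,z))-\mathsf E_{\mathcal D}(g)\|^2\Big\}.$$

It is convenient to work with the rescaled risk $f(y)=\beta\mathcal L(y/\sqrt{\beta\mu})$. It belongs to the class $\mathcal S$ of $1$-strongly convex and $\kappa$-smooth functions, and the target becomes $\pi_f$. Gradients are multiplied by $\sqrt{\beta/\mu}$. Applying an estimator at every point thus gives a random vector field whose squared pointwise $L^q$ distance to $\nabla f$ is at most $\epsilon_q$, up to an arbitrarily small slack.

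## 3 SAMPLING RISK BOUNDS OF DATA-DEPENDENT ORACLES

### 3.1 General data-dependent oracles

Quadratic losses show that sampling is at least as hard as estimation.

**Proposition 1.** *Under Assumption 1, $\mathsf R_\beta(\mathcal G,\mathsf O)\ge\bar\epsilon/36$.*

A first upper bound comes from a Langevin algorithm. It starts at a high temperature, so that the approach to an arbitrarily distant minimizer has a bounded cost.

> **Algorithm 1: Cooled Langevin chain** (rescaled coordinates)
>
> **Input:** a vector field $v$ and an accuracy $\delta\in(0,1]$.
>
> 1. Set $K=\lceil2\log_2(1+\|v(0)\|)\rceil$, $\ T=1+\lceil\log(d/\delta)\rceil$, $\ h=1/\lceil32d\kappa^2/\delta\rceil$ and $X=0$.
> 2. For each block $i=1,\dots,K+T$, set $\tau_i=\max\{2^{K-i},1\}$ and repeat $100/h$ times:
> $\quad X\leftarrow X-h\,v(X)+\sqrt{2h\tau_i}\,N$, with a fresh $N\sim\mathcal N(0,I_d)$.
> 3. Return $X$.

**Proposition 2.** *Let $\epsilon_2<\alpha\le1$. With $\delta=\alpha$ and a suitable gradient estimator as $v$, Algorithm 1 satisfies $\mathbb E_z[d_{\rm LC}(\hat\pi_z,\pi_\beta)]\le C\alpha\log(2d/\alpha)$ on every instance.*

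Apart from the cooling, this is the usual change-of-measure bound, in which the errors of all blocks add up. Our main upper bound shows that small errors can be forgotten, and that only errors of constant size accumulate.

**Proposition 3.** *For every distribution $\mathcal D$, class $\mathcal G$, oracle $\mathsf O$ and $q\ge2$,*
$$\mathsf R_\beta(\mathcal G,\mathsf O)\le25\,\epsilon_2+(C\epsilon_q)^{q/2}\log 2d .$$

The algorithm behind this bound selects a candidate risk and samples from its Gibbs distribution. Each candidate is compared with the estimated field along *its own* Langevin chain. The chain of the true risk does not depend on the seed, so pointwise errors suffice to show that the true risk passes the test. The main step is to prove that any two candidates that pass have overlapping Gibbs distributions.

Both terms are necessary. Consider the class of gradients with a bounded central moment,
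$$\mathcal G_q=\big\{g:\ \mathbb E_{\xi\sim\mathcal D}\|g(\xi)-\mathsf E_{\mathcal D}(g)\|^q\le\sigma^q\big\},$$
and the supervised oracle $\mathsf O_n^{\rm SL}(g)=(g(\xi_1),\dots,g(\xi_n))$ with i.i.d. $\xi_i\sim\mathcal D$. They satisfy Assumption 1. For $n=1$, the learner has unlimited access to the gradient of one random loss, and $\sigma_{\mathcal G_q,q}\le\sigma$.

**Proposition 4.** *Let $\mathcal D$ be atomless, $\kappa\ge2$, $q\ge2$ and $\epsilon=\beta\sigma^2/\mu$. Then*
$$\mathsf R_\beta(\mathcal G_q,\mathsf O_1^{\rm SL})\ge c_q\min\{1,\ \epsilon+\epsilon^{q/2}\log2d\}.$$

The hard risk has about $\log d$ levels, each of which becomes active only when the earlier ones are aligned with a hidden sign vector. The observed loss cannot distinguish two sign vectors that differ from a random level onwards. Yet at any fixed point it is unlikely to be wrong unless that level is close to the last active one. All levels can therefore use the same variance budget.

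Since $\epsilon_2\le\epsilon_q$, Propositions 3 and 4 together answer the question of the introduction.

**Corollary 1.** *For all $d\ge1$, $\kappa\ge2$, $q\ge2$ and $\epsilon>0$,*
$$\sup_{(\mathcal D,\mathcal G,\mathsf O):\ \epsilon_q\le\epsilon}\mathsf R_\beta(\mathcal G,\mathsf O)=\Theta_q\Big(\min\{1,\ \epsilon+\epsilon^{q/2}\log2d\}\Big).$$

In particular, the largest inverse temperature at which a variance bound guarantees a small constant risk is of order $\mu/(\sigma_{\mathcal G,2}^2\log2d)$. Some restriction on $\kappa$ is needed. At $\kappa=1$ the target is a Gaussian with known covariance, and one query gives $\mathsf R_\beta\le\epsilon_2/2$.

### 3.2 Dimension-free risk with deterministic oracles

If the oracle ignores its seed, then $\epsilon_q=\epsilon_2$ for every $q$, and $\bar\epsilon=\min\{1,\epsilon_2\}$. When $C\epsilon_2<1$, we may let $q\to\infty$ in Proposition 3. Otherwise we use $\mathsf R_\beta\le1$.

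**Corollary 2.** *Every deterministic oracle satisfying Assumption 1 has $\mathsf R_\beta(\mathcal G,\mathsf O)=\Theta(\min\{1,\epsilon_2\})$.*

The logarithm is thus caused by the randomness of the oracle.

### 3.3 Refined upper bounds with i.i.d. oracles

Let $\mathsf O_n$ consist of $n$ copies of an oracle with independent seeds. Independence lets us turn a variance bound into a bound on higher moments.

**Proposition 5.** *Suppose that, for every $m\ge1$, the oracle $\mathsf O_m$ satisfies $\sigma_{\mathcal G,2}^2\le a+b/m$. If $n\ge C(1+\beta b/\mu)\log\log16d$, then*
$$\mathsf R_\beta(\mathcal G,\mathsf O_n)\le\frac{C\beta}{\mu}\Big(a+\frac bn\Big).$$

The hypothesis is that of Proposition 5 of Scaman et al. Their bound on the excess risk involves $\kappa$ and the uniform error $\sigma_{2,\mathcal G}$. Neither appears here.

## 4 APPLICATIONS

Table 1 collects the consequences of Section 3. The class $\mathcal G_{\rm Lip}$ consists of the gradients that are $B$-Lipschitz in the data.

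**Table 1.** Bounds on $\mathsf R_\beta$, up to constants (depending on $q$ in the first row) and truncation at $1$. Starred rows assume the burn-in of Proposition 5.

| Scenario | Lower bound | Upper bound |
|---|---|---|
| One observation ($\mathcal G_q$) | $\frac{\beta\sigma^2}\mu+\big(\frac{\beta\sigma^2}\mu\big)^{q/2}\log2d$ | same |
| Supervised\* ($\mathcal G_2$) | $\frac{\beta\sigma^2}{\mu n}$ | same |
| Transfer\* ($\mathcal G_{\rm Lip}$) | not studied | $\frac{\beta B^2}\mu\big(W_1(\mathcal D,\mathcal D')^2+\frac{\operatorname{var}(\xi')}n\big)$ |
| Fixed data ($\mathcal G_{\rm Lip}$) | $\frac{\beta B^2}\mu\big(\mathbb E\min_i\lVert\xi-\xi_i'\rVert\big)^2$ | same |

### 4.1 Supervised learning

On $\mathcal G_2$, the empirical mean satisfies the hypothesis of Proposition 5 with $a=0$ and $b=\sigma^2$. The matching lower bound is Eq. (6) in Appendix D. Hence the minimax rate is $\beta\sigma^2/(\mu n)$ once $n\ge C(1+\beta\sigma^2/\mu)\log\log16d$.

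**Comparison with the literature.** If the gradient noise is bounded, the empirical mean is sub-Gaussian, and the analysis of Yang and Wibisono (2022) already avoids the logarithm. Their exponential moment condition can fail on $\mathcal G_2$, and on $\mathcal G_{\rm Lip}$ with heavy-tailed data. For these classes, the change-of-measure argument gives Proposition 2, which loses a factor $\log(2d/\alpha)$ at the rate $\alpha=\beta\sigma^2/(\mu n)$. Proposition 5 removes this factor. Proposition 4 shows that its dependence on $d$ cannot be removed for general oracles.

### 4.2 Transfer learning and fixed data points

With $n$ i.i.d. samples $\xi_i'\sim\mathcal D'$, Proposition 8 of Scaman et al. gives the hypothesis of Proposition 5 on $\mathcal G_{\rm Lip}$, with $a=B^2W_1(\mathcal D,\mathcal D')^2$ and $b=B^2\operatorname{var}(\xi')$.

With predetermined points $\xi_i'$, the oracle is deterministic. The proof of their Proposition 11 gives $\sigma_{\mathcal G,2}=B\,\mathbb E\min_i\|\xi-\xi_i'\|$, and Corollary 2 yields the last row of Table 1.

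## 5 CONCLUSION

At positive temperature, the pointwise estimation error controls learning with any data-dependent oracle. The worst-case price is a logarithm of the dimension, and higher moments move it to a term of higher order.

Three questions remain. The selection rule of Proposition 3 is not computationally efficient, whereas Algorithm 1 is, and we do not know whether an efficient method attains the sharper bound. Our lower bound uses nonconvex individual losses, so convex losses may behave differently. Finally, we have not shown that the $\log\log d$ burn-in for i.i.d. oracles is necessary.

## References

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

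Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.

Chatterji, N., Bartlett, P., and Long, P. (2022). Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli*.

Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. (2023). Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. *ICLR*.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. (2023). Query lower bounds for log-concave sampling. *FOCS*.

Dalalyan, A. (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. *JRSS B*.

Dalalyan, A. and Karagulyan, A. (2019). User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Processes and their Applications*.

Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. (2018). Privacy amplification by iteration. *FOCS*.

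Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*.

Koehler, F., Heckett, A., and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Lee, H., Lu, J., and Tan, Y. (2022). Convergence for score-based generative modeling with polynomial complexity. *NeurIPS*.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Ou, W. and Wang, X. (2026). Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590.

Raginsky, M. (2016). Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. *IEEE Transactions on Information Theory*.

Scaman, K., Even, M., Le Bars, B., and Massoulié, L. (2024). Minimax excess risk of first-order methods for statistical learning with data-dependent oracles. *AISTATS*. arXiv:2307.04679.

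Vempala, S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*.

Yang, K. Y. and Wibisono, A. (2022). Convergence of the inexact Langevin algorithm and score-based generative models in KL divergence. arXiv:2211.01512.

## A Two inequalities for Le Cam's distance

We use the following standard facts.

- **(F1)** $\sqrt{d_{\rm LC}}$ is a metric (Le Cam, 1986), and $d_{\rm TV}^2\le d_{\rm LC}\le{\rm KL}$. By Cauchy–Schwarz, for distributions $\rho_1,\rho_2$ and bounded $\phi$,
$$|\rho_1\phi-\rho_2\phi|^2\le2\,d_{\rm LC}(\rho_1,\rho_2)\,(\rho_1\phi^2+\rho_2\phi^2).$$
- **(F2)** If $f$ is $1$-strongly convex with minimizer $x^*$, then $\int\|x-x^*\|^2d\pi_f\le d$. Moreover, $\pi_f$ satisfies the Poincaré inequality $\operatorname{var}_{\pi_f}\phi\le\int\|\nabla\phi\|^2d\pi_f$ and the log-Sobolev inequality ${\rm KL}(\rho\|\pi_f)\le\frac12\int\|\nabla\log(\rho/\pi_f)\|^2d\rho$. Poincaré constants add under independent sums, and are multiplied by at most $\lambda^2$ under a $\lambda$-Lipschitz map (Bakry et al., 2014).
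- **(F3)** Consider $m$ steps, each applying a $1$-Lipschitz map and adding independent $\mathcal N(0,s^2I)$ noise. The KL divergence between the final laws started from $x$ and from $y$ is at most $\|x-y\|^2/(2ms^2)$ (Feldman et al., 2018).
- **(F4)** Let $f\in\mathcal S$ and $h\le1/(4\kappa^2)$. Start the chain $X\leftarrow X-h\nabla f(X)+\sqrt{2h}N$ from $\pi_f$. Then the law $\rho$ of any iterate satisfies ${\rm KL}(\rho\|\pi_f)\le8hd\kappa^2$ (Vempala and Wibisono, 2019, Theorem 1).

For densities $p_1,p_2$ at Le Cam distance $\Delta$, call $w=(p_1-p_2)/(p_1+p_2)$ their *contrast*. Since $\int w(p_1+p_2)=0$ and $\int w(p_1-p_2)=2\Delta$, we have
$$\int wp_1=\Delta,\qquad\int wp_2=-\Delta,\qquad\int w^2(p_1+p_2)=2\Delta.\tag{1}$$

Koehler et al. (2023) use functional inequalities to convert score errors into distances between distributions. The next lemma is a symmetric variant in which each error is measured under its own distribution.

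**Lemma 1.** *Let $f_1,f_2\in\mathcal S$ and $\Delta=d_{\rm LC}(\pi_{f_1},\pi_{f_2})$. For every measurable field $u$,*
$$2\Delta(1-\Delta)\le\int\|u-\nabla f_1\|^2d\pi_{f_1}+\int\|u-\nabla f_2\|^2d\pi_{f_2}.$$

*Proof.* Let $p_1,p_2$ be the densities and $w$ their contrast. By (1) and (F2),
$$2\Delta(1-\Delta)=\operatorname{var}_{p_1}w+\operatorname{var}_{p_2}w\le\int\|\nabla w\|^2(p_1+p_2).$$
We have $\nabla w=\frac12(1-w^2)(\nabla f_2-\nabla f_1)$ and $1-w^2=4p_1p_2/(p_1+p_2)^2\le1$. Hence
$$\|\nabla w\|^2(p_1+p_2)\le\frac{p_1p_2}{p_1+p_2}\|\nabla f_1-\nabla f_2\|^2=\min_{y\in\mathbb R^d}\big(p_1\|y-\nabla f_1\|^2+p_2\|y-\nabla f_2\|^2\big).$$
Take $y=u(x)$ and integrate. ∎

Lemma 1 is useful only when the two distributions are already known to overlap. The next lemma propagates overlap along two chains. It builds on the classical link between maximal correlation and $\chi^2$-contraction (see Raginsky, 2016), but allows the two kernels to differ.

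**Lemma 2.** *Let $\rho_1,\rho_2$ be distributions and $P_1,P_2,Q$ Markov kernels on $\mathbb R^d$. Assume that $\operatorname{var}_{\rho_j}(P_j\phi)\le\eta\,\rho_jP_j\phi^2$ for $j=1,2$ and all bounded measurable $\phi$. Put*
$$\Delta=d_{\rm LC}(\rho_1,\rho_2),\qquad\Delta'=d_{\rm LC}(\rho_1P_1,\rho_2P_2),\qquad e_j=\int{\rm KL}(P_j(x)\|Q(x))\,d\rho_j(x).$$
*Then*
$$(1-\Delta)\sqrt{\Delta'}\le\sqrt{\eta\Delta}+\sqrt{8(e_1+e_2)}.$$

*Proof.* Let $p_1,p_2$ be densities of $\rho_1,\rho_2$ with respect to $\rho_1+\rho_2$, let $w$ be their contrast, and let $m=p_1p_2/(p_1+p_2)\le\min\{p_1,p_2\}$. Let $w'$ be the contrast of $\rho_1P_1$ and $\rho_2P_2$, and set $a_j=P_jw'$. By (1), $\int a_1p_1=\Delta'$ and $\int a_2p_2=-\Delta'$. Integrating the identity
$$p_1a_1-p_2a_2=w(p_1a_1+p_2a_2)+2m(a_1-a_2)$$
gives $2\Delta'=I+2II$, where $I=\int w(p_1a_1+p_2a_2)$ and $II=\int m(a_1-a_2)$.

For the first term, center $a_1$ and $a_2$:
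$$I=2\Delta\Delta'+\int w\,\big[p_1(a_1-\Delta')+p_2(a_2+\Delta')\big].$$
The hypothesis and (1) give $\operatorname{var}_{\rho_1}a_1+\operatorname{var}_{\rho_2}a_2\le2\eta\Delta'$. By Cauchy–Schwarz, $I\le2\Delta\Delta'+2\sqrt{\eta\Delta\Delta'}$.

For the second term, let $\gamma(x)=d_{\rm LC}(P_1(x),P_2(x))$. By (F1),
$$|a_1-a_2|^2\le2\gamma\,(P_1w'^2+P_2w'^2),\qquad\gamma(x)\le2\sum_{j=1}^2{\rm KL}(P_j(x)\|Q(x)).$$
Since $m\le p_j$, we get $\int m\gamma\le2(e_1+e_2)$ and $\int m(P_1w'^2+P_2w'^2)\le2\Delta'$. By Cauchy–Schwarz, $II\le\sqrt{8(e_1+e_2)\Delta'}$.

Combine the two bounds and divide by $2\sqrt{\Delta'}$. The case $\Delta'=0$ is trivial. ∎

## B The cooled Langevin chain

Fix $\delta$, and hence $T$ and $h$. In this section $K\ge0$ is a free integer parameter, and $\tau_0=2^K$. Note that
$$\tau_{i-1}\le2\tau_i,\qquad\sum_{i=1}^{K+T}\tau_i^{-1}\le T+2.\tag{2}$$
Let $\mathcal S_K=\{f\in\mathcal S:\|\nabla f(0)\|^2\le2^K\}$. Write $P_i^v$ for the kernel of block $i$ with field $v$, and $P_i^f$ when $v=\nabla f$. For the chain driven by $\nabla f$ from $X=0$, let $\rho_i^f$ be the law after $i$ blocks. Let $\nu_i^f$ be the average law of the $100/h$ points at which block $i$ evaluates the field.

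Changing the field from $\nabla f$ to $v$ in one step from $x$ costs $h\|v(x)-\nabla f(x)\|^2/(4\tau_i)$ in KL divergence. By the chain rule and data processing,
$$\int{\rm KL}(P_i^f(x)\|P_i^v(x))\,d\rho_{i-1}^f(x)\le e_i(f,v):=\frac{25}{\tau_i}\int\|v-\nabla f\|^2d\nu_i^f.\tag{3}$$

**Lemma 3.** *Let $f\in\mathcal S_K$. Then:*

1. *$\operatorname{var}_{\rho^f_{i-1}}(P^f_i\phi)\le\frac1{16}\rho_i^f\phi^2$ for all $i$ and all bounded measurable $\phi$;*
2. *$d_{\rm LC}(\rho^f_{K+T},\pi_f)\le\delta$.*

*Proof.* Since $h\le1/\kappa$, the map $x\mapsto x-h\nabla f(x)$ is $(1-h)$-Lipschitz. By (F2), one step turns a Poincaré constant $\Lambda$ into at most $(1-h)^2\Lambda+2h\tau_i$. The constants of the laws $\rho_i^f$ therefore satisfy $\Lambda_0=0$ and $\Lambda_i\le e^{-200}\Lambda_{i-1}+2\tau_i$. By induction $\Lambda_i\le3\tau_i$, and so $\Lambda_{i-1}\le6\tau_i$.

Write $P=P_i^f$. By (F3),
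$${\rm KL}(P(x)\|P(y))\le\|x-y\|^2/(400\tau_i).\tag{4}$$
With (F1), this shows that $P\phi$ and $P\phi^2$ are Lipschitz. Letting $y\to x$ then gives $\|\nabla P\phi\|^2\le P\phi^2/(100\tau_i)$. The Poincaré inequality yields the first claim with constant $6/100\le1/16$.

For the second claim, let $M_i=\int\|x-x^*\|^2d\rho_i^f$. Then $M_0\le\|\nabla f(0)\|^2\le\tau_0$ and $M_i\le e^{-200}M_{i-1}+2d\tau_i$. Thus $M_K\le3d$, and $W_2^2(\rho_K^f,\pi_f)\le8d$ by (F2).

The last $T$ blocks share one kernel $P$, at unit temperature. Run them from $\rho_K^f$ and from $\pi_f$ with the same noise. After $T-1$ blocks, the squared Wasserstein distance is at most $8de^{-200(T-1)}\le8\delta$. By (4) and the joint convexity of KL, we get ${\rm KL}(\rho^f_{K+T}\|\pi_fP^T)\le\delta/50$. By (F4), ${\rm KL}(\pi_fP^T\|\pi_f)\le\delta/4$. Finally, (F1) gives $d_{\rm LC}(\rho^f_{K+T},\pi_f)\le\delta/25+\delta/2$. ∎

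Call $f$ *admissible* for $(K,v)$ if $f\in\mathcal S_K$ and $e_i(f,v)\le2^{-10}$ for every block $i$.

**Lemma 4.** *Let $\delta=1/25$. If $f_1$ and $f_2$ are admissible for the same $(K,v)$, then $d_{\rm LC}(\pi_{f_1},\pi_{f_2})\le1/2$.*

*Proof.* Let $\Delta_i=d_{\rm LC}(\rho_i^{f_1},\rho_i^{f_2})$, so that $\Delta_0=0$. Suppose $\sqrt{\Delta_{i-1}}\le1/4$. Apply Lemma 2 with $Q=P_i^v$ and $\eta=1/16$, using (3) and Lemma 3. This gives $\frac{15}{16}\sqrt{\Delta_i}\le\frac1{16}+\frac18$, so $\sqrt{\Delta_i}\le1/4$. By induction, the bound holds at $i=K+T$. Lemma 3 and the triangle inequality then give $\sqrt{d_{\rm LC}(\pi_{f_1},\pi_{f_2})}\le\frac14+\frac25<2^{-1/2}$. ∎

## C Proofs of the upper bounds

**Estimated fields.** Let $f$ be the rescaled risk, and fix $\alpha_2>\epsilon_2$ and $\alpha_q>\epsilon_q$. Apply nearly optimal estimators to the oracle, rounding both the query point and the estimate to a sufficiently fine lattice. Since $\nabla f$ is $\kappa$-Lipschitz, this produces fields $u,v$ such that, for every instance and every $x$,
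$$\mathbb E_z\|u(x)-\nabla f(x)\|^2\le\alpha_2,\qquad\mathbb E_z\|v(x)-\nabla f(x)\|^q\le\alpha_q^{q/2}.\tag{5}$$
On any ball, these fields are determined by finitely many queries and have countably many possible restrictions.

Let $K(z)=\lceil2\log_2(1+\|v(0)\|)\rceil$, and let $\mathcal E$ be the event $\|v(0)-\nabla f(0)\|\le1$. By Markov's inequality, $\mathbb P(\mathcal E^c)\le\alpha_q^{q/2}$. On $\mathcal E$ we have $f\in\mathcal S_{K(z)}$. Moreover, with $r=\|\nabla f(0)\|$, the number $1+\|v(0)\|$ lies in $[\max\{1,r\},r+2]$, an interval whose endpoints have ratio at most $3$. So on $\mathcal E$, the integer $K(z)$ belongs to a deterministic set $\mathcal K_f$ of at most five values, each satisfying $f\in\mathcal S_K$.

**Proof of Proposition 2.** Take $q=2$ and $\alpha_q=\delta=\alpha$. On $\mathcal E$, the chain rule and (3) give ${\rm KL}(\rho^f_{K+T}\|\hat\pi_z)\le\sum_ie_i(f,v)$ for $K=K(z)$. By Lemma 3 and (F1),
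$$d_{\rm LC}(\hat\pi_z,\pi_f)\le2\sum_ie_i(f,v)+2\alpha.$$
For a fixed $K$, the measures $\nu_i^f$ do not depend on $z$. Hence (2) and (5) give $\mathbb E_z\sum_ie_i(f,v)\le25\alpha(T+2)$. Summing over $\mathcal K_f$ and adding $\mathbb P(\mathcal E^c)$ bounds the risk by $3\alpha+250\alpha(T+2)$. ∎

**Proof of Proposition 3.** Take $\delta=1/25$, so that $T+2\le C\log2d$.

For each $K$, choose a ball $B_K$ so large that
$$\int_{B_K^c}\|\nabla f'\|^2d\nu\le\min\{\alpha_2,\alpha_q\}$$
for every $f'\in\mathcal S_K$ and every $\nu\in\{\pi_{f'},\nu_1^{f'},\dots,\nu_{K+T}^{f'}\}$. Such a ball exists because $\|\nabla f'(x)\|\le2^{K/2}+\kappa\|x\|$ and the fourth moments of these measures are bounded uniformly over $\mathcal S_K$. For $\pi_{f'}$, the moment bound follows from strong convexity. For the chain, the distance to the minimizer is at most $2^{K/2}$ plus the norms of a fixed number of Gaussian increments. Let $u_K,v_K$ equal $u,v$ on $B_K$ and zero elsewhere.

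The algorithm proceeds as follows.

1. It computes $K=K(z)$ and determines $u_K$ and $v_K$ with finitely many queries.
2. Among the functions admissible for $(K,v_K)$, it selects $\hat f$ that minimizes
$$J_K(f')=\int\|u_K-\nabla f'\|^2d\pi_{f'}$$
up to an additive error $\alpha_2$. If no function is admissible, it selects $\|x\|^2/2$.
3. It returns a draw from $\pi_{\hat f}$.

The triple $(K,u_K,v_K)$ takes countably many values, so the selection is measurable.

If $f$ is admissible, Lemmas 4 and 1 give
$$d_{\rm LC}(\pi_{\hat f},\pi_f)\le J_K(f)+J_K(\hat f)\le2J_K(f)+\alpha_2.$$

Now fix $K\in\mathcal K_f$. By (5) and the choice of $B_K$, we have $\mathbb E_zJ_K(f)\le2\alpha_2$. By Minkowski's inequality, the $L^{q/2}$ norm of $e_i(f,v_K)$ is at most $50\alpha_q/\tau_i$. Markov's inequality and (2) therefore give
$$\mathbb P\big(f\text{ is not admissible for }(K,v_K)\big)\le(T+2)(51200\,\alpha_q)^{q/2}.$$
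Since $d_{\rm LC}\le1$, summing over $\mathcal K_f$ and adding $\mathbb P(\mathcal E^c)$ bounds the risk by
$$25\alpha_2+6(T+2)(51200\,\alpha_q)^{q/2}.$$
Let $\alpha_2\downarrow\epsilon_2$ and $\alpha_q\downarrow\epsilon_q$. As $q/2\ge1$, the constant in front of the second term can be moved inside the power. ∎

**Proof of Proposition 5.** Let $q=1+\lceil\log\log16d\rceil$, and split the seeds into $2q$ groups of size $\lfloor n/2q\rfloor\ge n/4q$. For any $s^2>a+4qb/n$, the groups give independent estimates with mean square error at most $s^2$.

We combine them by the median rule of Nemirovski and Yudin (1983), in the form of Hsu and Sabato (2016). For each estimate, take the smallest ball centered at it that contains more than half of the estimates, and select the estimate whose ball is smallest. If more than half of the estimates are within $r$ of the truth, the selected one is within $3r$. This condition fails with probability at most $\binom{2q}{q}(s/r)^{2q}\le(2s/r)^{2q}$.

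The error thus exceeds $6st$ with probability at most $t^{-2q}$, and its $q$-th moment is at most $2(6s)^q$. With $\epsilon=\beta(a+b/n)/\mu$, we obtain
$$\epsilon_q\le\frac{72\beta}\mu\Big(a+\frac{4qb}n\Big)\le288\,q\,\epsilon.$$

Let $C_0$ be the constant of Proposition 3. If $\beta a/\mu$ exceeds a small universal constant, the claim follows from $\mathsf R_\beta\le1$. Otherwise, the condition on $n$ ensures $C_0\epsilon_q\le e^{-4}$. Since $\log2d\le e^q$,
$$(C_0\epsilon_q)^{q/2}\log2d\le288\,C_0\,q\,\epsilon\,e^{-2(q-2)}e^q\le C\epsilon.$$
Proposition 3 and $\epsilon_2\le\epsilon$ conclude the proof. ∎

## D Proofs of the lower bounds

### D.1 Reduction to estimation

**Proof of Proposition 1.** Following Scaman et al. (2024), take $\ell^g(x,\xi)=\frac\mu2\|x\|^2+\langle g(\xi),x\rangle$ for $g\in\mathcal G$. By Assumption 1, every answer of the oracle is a measurable function of the query and of $\mathsf O(g,z)$. Hence $\hat\pi_z$ depends only on $\mathsf O(g,z)$.

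The target is $N_m=\mathcal N(-m/\mu,I/(\beta\mu))$ with $m=\mathsf E_{\mathcal D}(g)$. The formula for the total variation between Gaussians gives
$$d_{\rm LC}(N_m,N_{m'})\ge d_{\rm TV}(N_m,N_{m'})^2\ge\tfrac19\min\{1,\beta\|m-m'\|^2/\mu\}.$$
Let $\hat m$ be the first point in an enumeration of $\mathbb Q^d$ that minimizes $d_{\rm LC}(\hat\pi_z,N_{\hat m})$ up to $\gamma>0$. By (F1), $d_{\rm LC}(N_{\hat m},N_m)\le4d_{\rm LC}(\hat\pi_z,N_m)+2\gamma$. Take expectations and let $\gamma\to0$. ∎

Suppose $\mathcal D$ is atomless, and fix a unit vector $e$. Consider two functions with values $\pm\sigma e/2$, which take the plus sign with probabilities $\frac12+\frac1{8\sqrt n}$ and $\frac12-\frac1{8\sqrt n}$. Both lie in $\mathcal G_q$, and their means are $\sigma/(4\sqrt n)$ apart. The laws of $n$ observations have KL divergence at most $1/6$. Le Cam's two-point bound and Proposition 1 give
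$$\mathsf R_\beta(\mathcal G_q,\mathsf O_n^{\rm SL})\ge c\min\{1,\beta\sigma^2/(\mu n)\}.\tag{6}$$

### D.2 Proof of Proposition 4

Eq. (6) with $n=1$ gives the term $\epsilon$. It also gives the whole claim when $d$ is below a universal constant. It remains to prove $\mathsf R_\beta\ge c_q\min\{1,\epsilon^{q/2}\log d\}$ for large $d$. We work in rescaled coordinates. Activating levels one after another is an idea from the chain constructions of Carmon et al. (2020) and Arjevani et al. (2023).

**The risks.** Let $M\ge100$ be a universal integer fixed in Lemma 5, and let $T=\lfloor\log d/(2\log M)\rfloor$. Reserve $d_t=M^{2T-t}$ coordinates $x_{t,j}$ for each level $t=1,\dots,T$. This is possible because $\sum_td_t\le M^{2T}\le d$.

Let $\psi(y)=40000\sin(y/400)$, so that $\psi'(0)=100$ and $|\psi''|\le1/4$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0.96]$ and to $1$ on $[0.98,\infty)$. For an array $s=(s_{t,j})$ with entries in $[-1,1]$, define
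$$m_t(x,s)=\frac1{d_t}\sum_js_{t,j}\tanh x_{t,j},\qquad E_t=\sum_js_{t,j}\psi(x_{t,j}),\qquad G_t=\prod_{r<t}\chi(m_r),$$
$$f_s(x)=\frac34\|x\|^2-\sum_{t=1}^TG_tE_t.$$
The functions $m_t$ and $E_t$ depend only on level $t$, and satisfy
$$\|\nabla m_t\|\le d_t^{-1/2},\quad\|\nabla^2m_t\|\le d_t^{-1},\quad|E_t|\le Cd_t,\quad\|\nabla E_t\|\le Cd_t^{1/2}.\tag{7}$$

**Lemma 5.** *For $M$ large enough, the following hold for every $s$.*

1. *$I\preceq\nabla^2f_s\preceq2I$.*
2. *The function $\partial f_s/\partial s_{t,j}$ and its gradient in $x$ are bounded by $C$. Both vanish at $x$ if $m_r(x,s)<0.96$ for some $r<t$.*

*Proof.* The Hessian of $\sum_tG_tE_t$ is
$$\sum_tG_t\nabla^2E_t+\sum_t(\nabla G_t\nabla E_t^\top+\nabla E_t\nabla G_t^\top)+\sum_tE_t\nabla^2G_t.$$
The first sum is diagonal and has norm at most $1/4$. View the other two as block matrices indexed by levels. By (7), the second has zero diagonal blocks, and its block $(r,t)$ has norm at most $CM^{-|t-r|/2}$. Block $(r,r')$ of the third has norm at most
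$$C\sum_{t>\max\{r,r'\}}\frac{d_t}{\sqrt{d_rd_{r'}}}\le CM^{-1-|r-r'|/2}.$$
These constants do not depend on $M$. The norm of a symmetric block matrix is at most the largest row sum of its block norms, which here is at most $CM^{-1/2}$. Choose $M$ to make this at most $1/4$. The first claim follows.

For the second claim, put $H_t=\sum_{r>t}E_r\prod_{t<i<r}\chi(m_i)$. Then
$$\frac{\partial f_s}{\partial s_{t,j}}=-G_t\Big[\psi(x_{t,j})+\chi'(m_t)\tanh(x_{t,j})\frac{H_t}{d_t}\Big].$$
By (7) and the geometric decay of $d_t$, we have $|H_t|+\|\nabla H_t\|\le Cd_t$ and $\|\nabla G_t\|\le C$. Every factor is therefore bounded and has bounded gradient. If $m_r(x,s)<0.96$ for some $r<t$, then $G_t$ vanishes near $x$. ∎

From now on, $s$ and $s'$ denote arrays of signs $\pm1$.

**Lemma 6.** *If $T$ exceeds a universal constant and $s\ne s'$, then $d_{\rm LC}(\pi_{f_s},\pi_{f_{s'}})\ge1/4$.*

*Proof.* Let $\lambda\propto\exp(-\frac34y^2+\psi(y))$ on $\mathbb R$. Its potential has second derivative in $[5/4,7/4]$ and slope $-100$ at zero, so its mode is at least $57$. By (F2) and Markov's inequality, $\lambda(y\le7)\le1/2500$. Hence $\int\tanh\,d\lambda\ge0.99$ and $\lambda(y>0)\ge0.99$.

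Let $\lambda_s\propto\exp(-\frac34\|x\|^2+\sum_tE_t)$. Under $\lambda_s$, the variables $s_{t,j}x_{t,j}$ are i.i.d. with law $\lambda$. Looking at the sign of a coordinate where $s$ and $s'$ differ gives $d_{\rm TV}(\lambda_s,\lambda_{s'})\ge0.98$.

Next, $\nabla\log(\lambda_s/\pi_{f_s})=\nabla\sum_t(1-G_t)E_t$. This vector vanishes when all $m_t>0.98$, and by (7) its norm is always at most $CM^T$. Hoeffding's inequality gives $\lambda_s(m_t\le0.98)\le e^{-d_t/20000}$. By the log-Sobolev inequality,
$${\rm KL}(\lambda_s\|\pi_{f_s})\le CM^{2T}\,T\,e^{-M^T/20000},$$
which tends to zero as $T\to\infty$. For large $T$, we conclude that $d_{\rm TV}(\pi_{f_s},\pi_{f_{s'}})\ge1/2$, and (F1) gives the claim. ∎

**The ambiguous losses.** Draw $k$ uniformly from $\{1,\dots,T\}$ and, independently, draw $j_t$ uniformly from $\{1,\dots,d_t\}$ for each $t$. Write $\iota=(k,j_1,\dots,j_T)$. Let $s'$ be obtained from $s$ by flipping the signs $s_{t,j_t}$ for all $t\ge k$, and let $s^0=(s+s')/2$.

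We locate the last active level with the looser gate $\tilde\chi(y)=\chi(y+0.04)$. For any array $\tilde s$, set
$$p_r(x,\tilde s)=\big(1-\tilde\chi(m_r)\big)\prod_{t<r}\tilde\chi(m_t)\quad(r<T),\qquad p_T(x,\tilde s)=\prod_{t<T}\tilde\chi(m_t),$$
where $m_t=m_t(x,\tilde s)$. These weights are nonnegative and sum to one.

Fix a smooth odd function $S:\mathbb R\to[-1,1]$ equal to $1$ on $[1,\infty)$. The flipped coordinates vote between $s$ and $s'$:
$$Y_r(x)=\sum_{k\le t<r}s_{t,j_t}\tanh x_{t,j_t},\qquad\Gamma(x)=\sum_{r=1}^Tp_r(x,s^0)\,S(Y_r(x)).$$
Define
$$\ell_{s,\iota}=\frac{1+\Gamma}2f_s+\frac{1-\Gamma}2f_{s'}.$$
Exchanging $s$ and $s'$ fixes $s^0$ and changes the sign of $\Gamma$. Therefore
$$\ell_{s,\iota}=\ell_{s',\iota}.\tag{8}$$

**Lemma 7.** *For every $s$ and $x$, $\ \mathbb E_\iota\|\nabla\ell_{s,\iota}(x)-\nabla f_s(x)\|^q\le A_q/T$, where $A_q$ depends only on $q$.*

*Proof.* Put $F=f_{s'}-f_s$ and $\zeta_r=(1-S(Y_r))/2$. Then
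$$\ell_{s,\iota}-f_s=\sum_rp_r(\cdot,s^0)\,\zeta_rF.$$

Integrating the second part of Lemma 5 along the segment $[s,s']$ gives $|F|+\|\nabla F\|\le CT$ everywhere. Suppose now that $p_r(x,s^0)\ne0$. If $r<T$, then $m_r(x,s^0)<0.94$. Along the segment, $m_r$ differs from this value by at most $1/d_T\le0.01$. By Lemma 5, flips at levels above $r$ then contribute nothing at $x$. So for every $r\le T$,
$$p_r(x,s^0)\ne0\quad\Longrightarrow\quad|F(x)|+\|\nabla F(x)\|\le C(r-k+1)_+.$$

Both $\zeta_r$ and $\nabla\zeta_r$ vanish where $Y_r\ge1$, and $\|\nabla\zeta_r\|\le C\sqrt{(r-k)_+}$. By (7) and the geometric decay of $d_t$, we also have $\|\nabla p_r\|\le Cd_T^{-1/2}$ and $|p_r(x,s^0)-p_r(x,s)|\le C/d_T$. Differentiate the sum, and then replace $p_r(x,s^0)$ by $p_r(x,s)$. This gives
$$\|\nabla\ell_{s,\iota}(x)-\nabla f_s(x)\|\le C\sum_rp_r(x,s)\,(r-k+1)_+^2\,\mathbf 1\{Y_r<1\}+CT^3M^{-T/2}.\tag{9}$$

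The weights $p_r(x,s)$ do not depend on $\iota$. If $p_r(x,s)\ne0$, then $m_t(x,s)>0.92$ for all $t<r$. Given $k\le r$, the vote $Y_r$ is then a sum of $l=r-k$ independent variables in $[-1,1]$, with means $m_t(x,s)>0.9$. Hoeffding's inequality gives
$$\mathbb P(Y_r<1\mid k)\le3e^{-l/4},$$
a bound that is trivial for $l\le1$.

Raise (9) to the power $q$, apply Jensen's inequality to the weights $p_r(x,s)$, and average over $\iota$. Each value of $k$ has probability $1/T$, so the result is at most
$$\frac{C_q}T\sum_{l\ge0}(l+1)^{2q}e^{-l/4}+C_q\big(T^3M^{-T/2}\big)^q\le\frac{A_q}T.\qquad∎$$

**Conclusion of the proof.** Let $\theta=\min\{1/2,\ \epsilon^{q/2}T/(2A_q)\}$. For each sign array $s$, define a random loss by drawing $\iota$ and taking
$$\ell=\begin{cases}\ell_{s,\iota}&\text{with probability }\theta,\\ 2f_s-\ell_{s,\iota}&\text{with probability }\theta,\\ f_s&\text{with probability }1-2\theta.\end{cases}$$
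There are finitely many outcomes, so this can be realized as a function of $\xi\sim\mathcal D$. The mean loss is $f_s$, which lies in $\mathcal S$ by Lemma 5. By Lemma 7, the $q$-th central moment of the gradient is at most $2\theta A_q/T\le\epsilon^{q/2}$ at every point. After undoing the rescaling, this is an instance for $\mathcal G_q$.

Draw $s$ uniformly and condition on the first of the three cases. The pairs $(s,\iota)$ and $(s',\iota)$ are equally likely. By (8), they give the same answer to every query, so any algorithm has the same output law $\hat\pi$ on both. By (F1) and Lemma 6,
$$d_{\rm LC}(\hat\pi,\pi_{f_s})+d_{\rm LC}(\hat\pi,\pi_{f_{s'}})\ge\tfrac12\,d_{\rm LC}(\pi_{f_s},\pi_{f_{s'}})\ge\tfrac18.$$
The risk averaged over $s$ is therefore at least $\theta/16$. Since $T\ge c\log d$ for large $d$, this is at least $c_q\min\{1,\epsilon^{q/2}\log d\}$. ∎
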